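# A Short Proof of Polynomial Solvability for Piecewise Concave Lot Sizing with a Fixed Number of Time-Invariant Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-item lot sizing over $n$ periods with concave holding costs and piecewise concave production costs. Koca, Yaman and Aktürk proved that the problem can be solved in $O(n^{2m+3})$ time if all periods share the same $m$ breakpoints and $m$ is fixed. We give a shorter proof of this theorem with the same bound. We assume that the objective is bounded below, and we count arithmetic operations and cost evaluations. A single induction shows that the value function of the textbook recursion is concave between consecutive points of a small grid, so the recursion can be evaluated exactly on finitely many states. The proof uses only concavity in one variable. It needs no regeneration intervals, extreme points or exchange arguments.

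**Keywords:** lot sizing; piecewise concave costs; value function; dynamic programming.

## 1 Introduction

In a lot-sizing problem, known demands over $n$ periods must be met at the least total cost of production and storage (Wagner and Whitin, 1958). Discounts, capacities, minimum order quantities and subcontracting lead to production costs that are concave only between certain breakpoints. Following Koca et al. (2014), we write LS-PC for the problem with such production costs and concave holding costs.

Florian and Klein (1971) solve the constant capacity case in $O(n^4)$ time. They split a plan into regeneration intervals, which lie between consecutive times of zero stock. Swoveland (1975) shows that LS-PC has an optimal plan in which each such interval has at most one production quantity that is not a breakpoint. Koca et al. (2014) use this result to prove that LS-PC is solvable in $O(n^{2m+3})$ time for a fixed number $m$ of time-invariant breakpoints. Their proof adds an exchange argument for the last interval, three families of recursions for the cost of an interval, and a shortest path problem that joins the intervals.

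Faster algorithms have since been found. Ou (2017) obtains $O(n^{m+2}\log n)$ time for piecewise linear costs. Papadopoulos (2026a) obtains $O(n^{m+2}\alpha(n))$ time for piecewise concave costs, where $\alpha$ is the inverse Ackermann function. Before any acceleration, the latter proof requires an attainment lemma, a version of Swoveland's theorem, prefix and suffix tables, and a recursion over intervals.

The work closest to ours restricts cumulative production to a finite grid and runs a dynamic program (DP) on that grid. The idea goes back to Kırca (1990). Mehiri et al. (2026) develop it for concave costs with lower and upper production bounds, and Papadopoulos (2026b) develops it for all-units discounts with inventory bounds. In these two papers, one fixes the setups or price tiers, passes to an optimal vertex of the resulting polytope, and perturbs that vertex to show that it lies on the grid. The same route could be adapted to LS-PC. Our grid is essentially theirs, and we claim no novelty for it.

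In this study, we remove the step that all of these proofs share, namely a preliminary theorem on the structure of an optimal plan. We work with the value function instead. If it is piecewise concave in one period, then the minimum in the next Bellman equation is attained at one of finitely many candidates. The resulting formula shows that the next value function is again piecewise concave. This induction proves the theorem of Koca et al. in full, including nonmonotone costs, forbidden production ranges and positive final stock. Our aim is a simpler proof, and we do not improve the known running times.

The ingredients are classical. Minimizing a piecewise concave function over finitely many points is a theme of Zangwill (1967), and Chen et al. (1994) propagate piecewise linear value functions for capacitated lot sizing. We have not seen the induction below used to prove polynomiality of LS-PC. No result from the literature is needed in the proof.

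Section 2 defines the problem and proves the property of the value function. Section 3 derives the algorithm, the main theorem and some special cases. Section 4 concludes.

## 2 Problem definition and properties of the value function

Period $t$ has demand $d_t$, production cost $p_t$ and holding cost $h_t$. With production $x_t$ and ending stock $s_t$, LS-PC is

$$
\min\Big\{\sum_{t=1}^n \big(p_t(x_t)+h_t(s_t)\big)\;:\; s_{t-1}+x_t=d_t+s_t \ \ (t=1,\dots,n),\ \ s_0=0,\ \ x,s\ge 0\Big\}.
$$

Let $B=\{b^0,\dots,b^m\}$, where $0=b^0<b^1<\dots<b^m$ and $m\geq 1$ is fixed. Each $p_t$ is concave on every interval $[b^{i-1},b^i]$ and on $[b^m,\infty)$. Each $h_t$ is concave on $[0,\infty)$.

Costs take values in $\mathbb R\cup\{+\infty\}$, and $+\infty$ marks a forbidden quantity. Concavity means the usual inequality $f(\lambda u+(1-\lambda)v)\ge\lambda f(u)+(1-\lambda)f(v)$ for $0<\lambda<1$, with the value $+\infty$ allowed. We impose $x,s\geq0$ by setting $p_t=h_t=+\infty$ on the negative numbers.

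We assume that the objective is bounded below, as it is when the costs are nonnegative. Koca et al. assume this implicitly by working with an optimal solution. As in their analysis, an arithmetic operation, a comparison or a cost evaluation takes unit time.

For a finite nonempty set $A\subset\mathbb R$, call $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ *$A$-concave* if it is concave on every interval that has no point of $A$ in its interior. Thus $p_t$ is $B$-concave and $h_t$ is $\{0\}$-concave. We use two elementary facts.

* **(P1)** Sums and pointwise minima of finitely many $A$-concave functions are $A$-concave. An $A$-concave function remains so when $A$ is enlarged.
* **(P2)** If $f$ is $A$-concave and $\min A\le y\le\max A$, then $f(y)\ge\min_{a\in A}f(a)$.

The first holds because sums and minima of concave functions are concave. The second holds because a concave function on a segment is smallest at an endpoint.

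Let $D_t=d_1+\dots+d_t$, with $D_0=0$. Let $V_t(X)$ be the infimum of the cost of periods $1,\dots,t$ over plans with $x_1+\dots+x_t=X$. Then $V_0(0)=0$, $V_0=+\infty$ elsewhere, and $V_t(X)=+\infty$ for $X<0$. Conditioning on the amount $Y$ produced before period $t$ gives the Bellman equation

$$
V_t(X)=\inf_{Y\in\mathbb R}\varphi_t(X,Y),\qquad
\varphi_t(X,Y)=V_{t-1}(Y)+p_t(X-Y)+h_t(X-D_t). \tag{1}
$$

For $k\geq0$, define the grid

$$
G_k=\Big\{D_j+\sum_{i=1}^m z_i b^i\;:\;0\le j\le n,\ \ z\in\{-k,\dots,k\}^m\Big\}.
$$

Every grid contains $D_0=0,D_1,\dots,D_n$. Also, $G_k\pm b\subseteq G_{k+1}$ for all $b\in B$, and in particular $G_k\subseteq G_{k+1}$.

**Lemma 2.1** *For $t=0,\dots,n$, the function $V_t$ is $G_t$-concave. For $t\geq1$ and every $X\in\mathbb R$, the infimum in (1) is attained at a point of $G_{t-1}\cup(X-B)$.*

**Proof.** The function $V_0$ is $\{0\}$-concave, hence $G_0$-concave. Let $t\ge1$ and suppose that $V_{t-1}$ is $G_{t-1}$-concave.

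Fix $X$ and put $A=G_{t-1}\cup(X-B)$. As a function of $Y$, the term $p_t(X-Y)$ is $(X-B)$-concave, so $\varphi_t(X,\cdot)$ is $A$-concave by (P1). It is infinite unless $0\le Y\le X$, and both $0$ and $X$ belong to $A$. By (P2), its infimum is attained in $A$. That is, for every $X$,

$$
V_t(X)=h_t(X-D_t)+\min\Big\{\min_{a\in G_{t-1}}\big[V_{t-1}(a)+p_t(X-a)\big],\ \ \min_{b\in B}\big[V_{t-1}(X-b)+p_t(b)\big]\Big\}. \tag{2}
$$

Now let $X$ vary in (2). For each $a$, the first bracket is $(a+B)$-concave. For each $b$, the second bracket is $(G_{t-1}+b)$-concave. The holding cost is $\{D_t\}$-concave. All of these sets lie in $G_t$, so $V_t$ is $G_t$-concave by (P1). $\square$

## 3 Dynamic programming algorithm

The algorithm evaluates (1) on grids that shrink by one step in each period.

### 3.1 Minimum cost for the first $t$ periods

Let $1\le t\le n$ and $X\in G_{2n-t}$. Both $G_{t-1}$ and $X-B$ are contained in $G_{2n-t+1}$. Lemma 2.1 therefore gives

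$$
V_t(X)=\min_{Y\in G_{2n-t+1}}\big\{V_{t-1}(Y)+p_t(X-Y)+h_t(X-D_t)\big\}\qquad\text{for all } X\in G_{2n-t}. \tag{3}
$$

Starting from $V_0$ on $G_{2n}$, we use (3) to compute $V_1$ on $G_{2n-1}$, then $V_2$ on $G_{2n-2}$, and finally $V_n$ on $G_n$. We store a minimizing $Y$ with each value.

### 3.2 Minimum cost for the whole horizon

The optimal value of LS-PC is $\inf_X V_n(X)$. We claim that

$$
\inf_{X\in\mathbb R}V_n(X)=\min_{X\in G_n}V_n(X). \tag{4}
$$

Let $g=\max G_n$. Points $X<0$ have infinite value, and points in $[0,g]$ are covered by Lemma 2.1 and (P2). For $X>g$, let $c$ be a lower bound on the objective. Concavity of $V_n$ on $[g,\infty)$ gives, for $0<\lambda<1$,

$$
V_n(X)\ \ge\ (1-\lambda)V_n(g)+\lambda V_n\big(g+(X-g)/\lambda\big)\ \ge\ (1-\lambda)V_n(g)+\lambda c .
$$

Letting $\lambda\to0$ yields $V_n(X)\ge V_n(g)$, which proves (4).

### 3.3 Time complexity

**Theorem 3.1** (Koca et al., 2014) *Suppose that the production costs have a fixed number $m$ of time-invariant breakpoints and that the objective is bounded below. Then, with $O(n^{2m+3})$ arithmetic operations and cost evaluations, one can find an optimal solution of LS-PC or determine that it is infeasible.*

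**Proof.** Index the grid points by their labels $(j,z)$. Different labels may give the same point, which does no harm. Each grid in (3) has at most $(n+1)(4n+1)^m=O(n^{m+1})$ labels. Hence each of the $n$ periods takes $O(n^{2m+2})$ time.

If the minimum in (4) is $+\infty$, the instance is infeasible. Otherwise, start from a minimizer $X_n\in G_n$ and follow the stored minimizers back through $X_{n-1},\dots,X_0$. Since $V_0(X_0)$ is finite, $X_0=0$. By (3), the plan $x_t=X_t-X_{t-1}$, $s_t=X_t-D_t$ has the finite cost $V_n(X_n)$. It is therefore feasible, and it is optimal by (4). $\square$

### 3.4 Special cases

The special cases treated by Koca et al. follow with the same bounds.

*Capacities.* Suppose that $p_t(x)=+\infty$ for all $x>b^m$ and all $t$. Only points $Y\in[X-b^m,X]$ then matter in (3). For given $j,z_1,\dots,z_{m-1}$, at most two values of $z_m$ put $Y$ in this interval, and one division with rounding finds them. Each minimum thus has $O(n^m)$ terms, and the total time is $O(n^{2m+2})$. This gives $O(n^4)$ for a constant capacity ($m=1$), and $O(n^6)$ for a constant capacity with a constant minimum order quantity ($m=2$).

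*Subcontracting.* A constant regular capacity with unlimited subcontracting beyond it is the case $m=1$ of Theorem 3.1, and takes $O(n^5)$ time.

*Backordering.* The proof uses nothing about $h_t$ except that it is $\{0\}$-concave. We may therefore replace its infinite values on the negative numbers by any backorder cost that makes $h_t$ concave on $(-\infty,0]$. If the objective remains bounded below, the proof and the algorithm apply unchanged. A final condition $s_n\ge0$ or $s_n=0$ is imposed by setting $h_n=+\infty$ wherever it fails.

## 4 Conclusion

We gave a short proof that LS-PC is polynomially solvable for a fixed number of time-invariant breakpoints, provided that the objective is bounded below. The argument rests on formula (2), which both reduces the Bellman equation to a finite minimum and carries piecewise concavity to the next period. The existence of an optimal plan, and the fact that one lies on a grid of polynomial size, are consequences of the recursion and need no separate proof.
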